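# Exact Learning of Conjunctive Queries under Horn Ontologies: Ambiguity and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under which description logic ontologies can queries be learned efficiently from membership and equivalence queries? We study this question one ontology at a time. The *ambiguity* of an ontology counts the anonymous elements of a universal model that a single role word can reach. We show that rooted conjunctive queries (CQs) and their unions are polynomial time learnable under every fixed $\mathcal{ELHIF}$ ontology in normal form that has polynomial ambiguity and generates no successors along inverse functional roles. This covers all $\mathcal{ELI}$ ontologies in normal form whose right-hand existential restrictions are unqualified, although neither least general nor guided generalizations need exist under them. We then prove that it is undecidable whether a given $\mathcal{ELHI}$ ontology admits a polynomial time learner, for $\mathcal{ELI}$ queries (ELIQs) or for rooted CQs, whose hypotheses have size polynomial in the target. Under a standard cryptographic assumption, undecidability for ELIQs holds without this bound on hypotheses. Under the same assumption, there is a fixed $\mathcal{EL}$ ontology under which ELIQs cannot be learned in polynomial time with any polynomial time evaluable hypotheses.

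**Keywords**

Exact Learning, Conjunctive Queries, Horn Description Logics, Undecidability

## 1. Introduction

In Angluin's framework of exact learning [1], a learner identifies an unknown object by questioning an oracle. Without an ontology, conjunctive queries (CQs) and their unions can be learned in this way in polynomial time [2, 3]. The study of query learning under description logic ontologies is due to Funk, Jung and Lutz. They obtained polynomial time algorithms for chordal and symmetry-free CQs under $\mathcal{EL}^r$ ontologies [4], for $\mathcal{ELI}$ queries (ELIQs) under *DL-Lite*$^{\mathcal H}$ and *DL-Lite*$^{\mathcal F-}$ ontologies [5], and for ELIQs under *DL-Lite*$^{\mathcal F-}_{horn}$ ontologies [6]; see also [7]. They also proved that no polynomial bound holds uniformly for all $\mathcal{ELI}$ ontologies [4]. That proof uses ontologies that grow with the target, so it does not tell us which individual ontologies are easy. In this paper we ask exactly that, in the spirit of the non-uniform analysis of query evaluation [8].

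The protocol is as follows. The learner knows an ontology $\mathcal O$, a finite signature $\Sigma\supseteq\mathsf{sig}(\mathcal O)$, and the arity of a target query $q_T$ over $\Sigma$. A *membership query* asks whether $\mathcal A,\mathcal O\models q_T(\bar a)$, for an ABox $\mathcal A$ and tuple $\bar a$ of the learner's choice. An *equivalence query* submits a hypothesis, by default from the class being learned. Unless the hypothesis is equivalent to $q_T$ under $\mathcal O$, the oracle returns a pair $(\mathcal A,\bar a)$ on which the two disagree. A class of queries is *polynomial time learnable under* $\mathcal O$ if some learner identifies each of its members and, at every moment, has used time polynomial in $\|q_T\|$, $|\Sigma|$, and the size of the largest counterexample received. The polynomial may depend on $\mathcal O$. We call a learner *concise* if its hypotheses, including the output, have size polynomial in $\|q_T\|$ and $|\Sigma|$. The learners of [4, 5, 6] are concise.

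The usual strategy is to keep a hypothesis $q$ that is contained in the target and to generalize it with the help of a counterexample $p$. Ideally one would take the product of the two universal models, but this is infinite. The remedy proposed in [6] is a *$p$-guided generalization* of $q$: a finite CQ that strictly generalizes $q$ and still implies every query from the target class that both $p$ and $q$ imply. As soon as the ontology is recursive, this too can fail to exist.

**Example 1.** *Let $\mathcal O$ contain $A_b\sqsubseteq\exists r.\top$, $\exists r.A_b\sqsubseteq A_b$ and $\exists r^-.A_b\sqsubseteq A_b$ for $b\in\{0,1\}$. Both $q=A_0(x)$ and $p=A_1(x)$ imply $\exists r^k.\top$ for all $k$. A generalization of $q$ maps into an infinite $r$-path labeled with $A_0$. If it is strict, then the component of its answer variable contains no $A_0$. That component generates nothing and has no directed cycle, so it does not imply $\exists r^k.\top$ for large $k$.*

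Our approach is to stop preserving all common consequences. We let membership queries locate a small part of the infinite product that the target needs. To do so, we fold each universal model into a finite model that is exact on a finite region, minimize the product of the two folded models, and enlarge the regions wherever the result leaves them. The number of rounds is governed by the *ambiguity* of $\mathcal O$, the number of anonymous elements that one role word can reach. We obtain three results, all for ontologies in normal form.

1. Rooted CQs and their unions are polynomial time learnable under every fixed $\mathcal{ELHIF}$ ontology of polynomial ambiguity, with functionality restricted as in [5, 6] (Theorem 8). This includes all $\mathcal{ELI}$ ontologies with unqualified right-hand existential restrictions. For *DL-Lite*$^{\mathcal F-}_{horn}$ the bound is also polynomial in the ontology, which answers the question about CQs in [6] for rooted CQs and this dialect.

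2. A Horn ontology can *hide a disjunction*, so that some ELIQs behave on small ABoxes like the union of two concepts. Under such an ontology, ELIQs have no concise polynomial time learner. With arbitrary polynomial time evaluable hypotheses, they are as hard to learn as Boolean formulas (Theorem 13). A fixed $\mathcal{EL}$ ontology has this property.

3. It is undecidable whether a given $\mathcal{ELHI}$ ontology admits a concise polynomial time learner for ELIQs, for rooted CQs, or for their unions. If Boolean formulas are hard to learn, then for ELIQs the word "concise" can be dropped (Theorem 16).

Several ingredients come from earlier work. Ambiguity one is essentially Observation 3 of [6], and our bound on sequences of hypotheses is the argument of Theorem 13 there. Products of finite models are used in [4], where Section 3.4 also interleaves unraveling with minimization. That procedure continues with the minimized structure and is designed for chordal, symmetry-free targets. We use the minimized structure only to decide where to refine and then return to the full product, much as in abstraction refinement [9]. Unions are handled as in [2, 10]. Simulating disjunction inside a CQ by a gadget is a known device, see e.g. [11]. Undecidability is known for separability and least general generalizations under $\mathcal{ELI}$ ontologies [12, 13], but we are not aware of such a result for learnability.

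Proofs not given in the main text are in the appendix.

## 2. Preliminaries

**Ontologies and ABoxes.** A *role* is a role name $r$ or its inverse $r^-$. Throughout, an *ontology* is an $\mathcal{ELHIF}^-$ ontology in normal form, that is, a finite set of statements

$$A_1\sqcap\dots\sqcap A_k\sqsubseteq D,\qquad \exists R.B\sqsubseteq A,\qquad R\sqsubseteq S,\qquad R\sqcap S\sqsubseteq\bot,\qquad \mathsf{func}(R).$$

Here $k\ge0$, $A$ and the $A_i$ are concept names, $B$ is a concept name or $\top$, $R$ and $S$ are roles, and $D$ is a concept name, $\bot$, or of the form $\exists R.B$. The superscript "$-$" stands for one restriction: if $\exists R.B$ occurs on a right-hand side and the role inclusions imply $R\sqsubseteq S$ (possibly with $S=R$), then $\mathsf{func}(S^-)\notin\mathcal O$.

An $\mathcal{ELHI}$ ontology uses neither $\bot$ nor $\mathsf{func}$. An $\mathcal{EL}$ ontology in addition uses neither inverse roles nor role inclusions. An ontology is *unqualified* if $B=\top$ in every right-hand side $\exists R.B$. It is a *DL-Lite*$^{\mathcal F-}_{horn}$ ontology if $B=\top$ everywhere and it has no role inclusions.

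The semantics is the usual one, with unique names. As in [6], interpretations are sets of assertions and ABoxes are the finite ones. The models of an ontology are closed under direct products.

A *role word* is a sequence $w=R_1\cdots R_k$ of roles. We put $w^-=R_k^-\cdots R_1^-$ and $\exists w.C=\exists R_1.\cdots\exists R_k.C$. A *$w$-path* is a sequence $d_0,\dots,d_k$ with $R_i(d_{i-1},d_i)$ for all $i$. Then $d_k$ is a *$w$-successor* of $d_0$, and $d_0$ is a *$w$-predecessor* of $d_k$.

**Queries.** We identify a CQ with an ABox that has a tuple of answer variables, possibly with repetitions. Homomorphisms respect this tuple. A CQ is *rooted* if every variable is connected to an answer variable. An *ELIQ* is a unary CQ whose role atoms form a tree, without loops or parallel edges. We write ELIQs as concepts. By $q|_V$ we denote the restriction of $q$ to a set $V$ of variables that includes the answer variables. Containment under $\mathcal O$, with respect to certain answers, is denoted $\subseteq_{\mathcal O}$.

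**Universal Model.** A *type* is the set of concept names from $\Sigma$ that hold at an element of some model of $\mathcal O$. A *witness* of a type $\tau$ is a componentwise maximal pair $(\rho,\tau')$ of a non-empty set of roles and a type with the following property: in every model of $\mathcal O$, each element satisfying $\tau$ is linked by all roles in $\rho$ to some element satisfying $\tau'$. Let $\lambda(\mathcal O)$ be the total number of witnesses.

Let $\mathcal A$ be satisfiable w.r.t. $\mathcal O$. The *universal model* $\mathcal U_{\mathcal A}$ is built from the entailed assertions about the individuals of $\mathcal A$ by adding *anonymous* elements, level by level. An element $d$ receives one child for every witness $(\rho,\tau')$ of its type. The child has type $\tau'$, and $d$ is linked to it by the roles in $\rho$. The child is omitted if $d$ is already linked by $\rho$ to an individual, or to its parent, that satisfies $\tau'$. The following facts are standard, see e.g. [14].

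**Lemma 2.**

1. *$\mathcal U_{\mathcal A}$ is a model of $\mathcal O$, and every homomorphism from $\mathcal A$ to a model of $\mathcal O$ extends to $\mathcal U_{\mathcal A}$. Hence a satisfiable CQ $q$ is contained in a union of CQs iff some disjunct maps to $\mathcal U_q$.*
2. *If an element $d$ of a model $\mathcal I$ of $\mathcal O$ satisfies the type of an individual $a$, then the anonymous tree below $a$ maps to $\mathcal I$ with $a\mapsto d$.*
3. *No witness contains a role $S$ with $\mathsf{func}(S^-)\in\mathcal O$.*

By *reasoning* we mean deciding satisfiability, computing entailed assertions, and computing the witnesses of a type. This takes polynomial time for every fixed ontology [15]. For *DL-Lite*$^{\mathcal F-}_{horn}$ it does so even if the ontology is part of the input [16].

**Reduced Queries.** Until the end of Section 4, $q_T$ is a non-empty union of rooted CQs and $n=\|q_T\|$. A CQ is *saturated* if it is satisfiable and contains all entailed atoms over its variables. Every finite induced substructure of a model of $\mathcal O$ is saturated. A saturated CQ $q$ is *reduced* if $q\subseteq_{\mathcal O}q_T$ and no proper restriction $q|_V$ is contained in $q_T$.

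Given a saturated $q\subseteq_{\mathcal O}q_T$, the procedure $\mathsf{reduce}(q)$ computes a reduced restriction of $q$. It visits each non-answer variable once and deletes it if a membership query shows that the remainder is still contained in $q_T$. The next lemma adapts arguments from [6].

**Lemma 3.**

1. *Let $q$ be saturated, $q'$ rooted, $h\colon q'\to\mathcal U_q$ a homomorphism, and $V=\mathsf{var}(q)\cap\mathsf{img}(h)$. Then $q|_V\subseteq_{\mathcal O}q'$.*
2. *If $q$ is reduced, then every homomorphism from a disjunct of $q_T$ to $\mathcal U_q$ has all of $\mathsf{var}(q)$ in its image. In particular, $q$ is rooted and has at most $n$ variables.*
3. *A sequence of reduced CQs with $q_i\subseteq_{\mathcal O}q_{i+1}\not\subseteq_{\mathcal O}q_i$ for all $i$ has length at most $n(|\Sigma|n^2+1)$.*

## 3. Ambiguity and Common Generalizations

**Definition 4.** *For an individual $a$ of a satisfiable ABox $\mathcal A$ and a role word $w$, consider the $w$-paths in $\mathcal U_{\mathcal A}$ that start at $a$ and afterwards visit only anonymous elements. The* ambiguity $\mathsf{amb}_{\mathcal O}(k)$ *is the maximum number of distinct endpoints of these paths, over all $\mathcal A$, $a$, and $w$ with $|w|\le k$. The ontology has* polynomial ambiguity *if $\mathsf{amb}_{\mathcal O}$ is bounded by a polynomial.*

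If the anonymous trees are finite or grow polynomially, then the ambiguity is polynomial. More importantly, it can be small when the trees grow exponentially and information flows through them in both directions.

**Proposition 5.** *Every unqualified ontology without role inclusions has ambiguity $1$.*

The main result of this section replaces the computation of a least general or guided generalization.

**Theorem 6.** *There is a procedure $\mathsf{generalize}(q,p)$ that takes reduced CQs $q,p$ and uses membership queries. If some disjunct of $q_T$ contains both $q$ and $p$, then it returns a reduced CQ $\widehat q$ with $q\subseteq_{\mathcal O}\widehat q$ and $p\subseteq_{\mathcal O}\widehat q$. Otherwise it fails. Apart from reasoning, it runs in time polynomial in $n$, $|\Sigma|$, $\lambda(\mathcal O)$, and $\mathsf{amb}_{\mathcal O}(n)$.*

We first describe how to fold a universal model $\mathcal U$. A *region* is a finite set $F$ of elements that contains all individuals and is closed under taking parents. An *exit* is an element outside $F$ whose parent is in $F$. All remaining elements are *remote*, and they have depth at least two. Let $\mathcal U/F$ be the quotient of $\mathcal U$ that identifies two remote elements if they were created by the same witness, their parents were created by the same witness, and their depths agree modulo $3$.

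**Lemma 7.** *$\mathcal U/F$ is a model of $\mathcal O$ with at most $|F|(1+\lambda(\mathcal O))+3\lambda(\mathcal O)^2$ elements. Every edge of $\mathcal U/F$ at an element of $F$ is an edge of $\mathcal U$, and its other end is in $F$ or is an exit.*

The quotient can be computed by a graph search from the exits. The procedure $\mathsf{generalize}(q,p)$ keeps regions $F$ of $\mathcal U_q$ and $F'$ of $\mathcal U_p$, initially $\mathsf{var}(q)$ and $\mathsf{var}(p)$, and repeats the following round.

(R1) Let $\mathcal P=(\mathcal U_q/F)\times(\mathcal U_p/F')$, viewed as a CQ whose answer tuple pairs those of $q$ and $p$. If a membership query shows that $\mathcal P\not\subseteq_{\mathcal O}q_T$, fail.

(R2) Let $\widehat q=\mathsf{reduce}(\mathcal P)$. If $\mathsf{var}(\widehat q)\subseteq F\times F'$, return $\widehat q$.

(R3) Add to $F$ all exits that occur as the first component of a variable of $\widehat q$. Add to $F'$ all exits that occur as a second component.

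**Proof of Theorem 6.** By Lemma 7, $\mathcal P$ is a model of $\mathcal O$ and therefore saturated. A disjunct that contains $q$ and $p$ maps to $\mathcal U_q$ and $\mathcal U_p$, hence to $\mathcal P$. In that case the procedure never fails. If it returns $\widehat q$, then the projections map $\widehat q$ to $\mathcal U_q$ and $\mathcal U_p$. So $\widehat q$ contains both $q$ and $p$, and so does any disjunct that contains $\widehat q$. It remains to bound the number of rounds.

For every variable $v$ of every disjunct, fix a shortest path to $v$ from an answer variable, and let $w_v$ be its role word. Call an element of $\mathcal U_q$ or $\mathcal U_p$ *relevant* if, for some $v$, it is a $w_v$-successor of the corresponding answer variable of $q$ or $p$. Cutting a $w_v$-path at its last individual shows that each $v$ contributes at most $n+n^2\mathsf{amb}_{\mathcal O}(n)$ elements to each model. Thus there are at most $4n^3\mathsf{amb}_{\mathcal O}(n)$ relevant elements.

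We claim that every execution of (R3) adds a relevant element. Take a homomorphism $h$ from a disjunct to $\mathcal U_{\widehat q}$. By Lemma 3, its image includes all variables of $\widehat q$. Among the variables $v$ with $h(v)\in\mathsf{var}(\widehat q)\setminus(F\times F')$, choose one for which $w_v$ is shortest. Let $v_0,\dots,v_k=v$ be its path. Then $k\ge1$, and for $i<k$ the element $h(v_i)$ is anonymous in $\mathcal U_{\widehat q}$ or lies in $F\times F'$.

The element $h(v_{k-1})$ is not anonymous. Otherwise it would lie below $h(v)$, and the path would have visited $h(v)$ earlier. By symmetry, assume that the first component $d$ of $h(v)$ is not in $F$. By Lemma 7, $d$ is an exit, and the last edge of the path projects to an edge of $\mathcal U_q$.

Now project the elements of $F\times F'$ on the path to their first components. By Lemma 2(2), this map extends to the anonymous trees of $\mathcal U_{\widehat q}$ below these elements, with values in $\mathcal U_q$. We obtain a $w_v$-path in $\mathcal U_q$ from the answer variable to $d$. Hence $d$ is relevant, and (R3) adds it to $F$.

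So there are at most $4n^3\mathsf{amb}_{\mathcal O}(n)+1$ rounds. Each adds at most $n$ elements to each region, because $\widehat q$ is reduced. Lemma 7 then bounds the size of $\mathcal P$. ❑

## 4. Exact Learning under Polynomially Ambiguous Ontologies

**Theorem 8.** *Let $\mathcal O$ be an $\mathcal{ELHIF}^-$ ontology in normal form with polynomial ambiguity. Then rooted CQs and unions of rooted CQs are polynomial time learnable under $\mathcal O$ by concise learners. If $\mathcal O$ is an $\mathcal{ELHI}$ ontology, then so are ELIQs.*

The learner is Algorithm 1. Here $q^\bot$ is the CQ with a single variable and all atoms over $\Sigma$. If it is satisfiable, then it is reduced. Otherwise it is equivalent to the empty union, and we submit it in place of that hypothesis.

**Algorithm 1** Learning unions of rooted CQs

```
L := {q⊥} if q⊥ is satisfiable, and L := ∅ otherwise
while the equivalence query for the union of L returns (A, ā) do
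    p := reduce(saturation of the Σ-part of A, with answer tuple ā)
    if generalize(q, p) returns a CQ q' for some q in L
        then replace one such q by q'
        else add p to L
return the union of L
```

**Proof of Theorem 8.** All members of $L$ are reduced. So every counterexample is satisfiable, satisfies $q_T$, and satisfies no member of $L$. Hence $p$ is reduced and $p\not\subseteq_{\mathcal O}q$ for all $q\in L$.

For $q\in L$, consider the non-empty set of disjuncts of $q_T$ that contain $q$. These sets are pairwise disjoint at all times. Indeed, replacing $q$ by a generalization can only shrink its set, and by Theorem 6, $p$ is added only if it shares no disjunct with a member of $L$. Therefore $|L|$ never exceeds the number of disjuncts. In particular, all hypotheses are CQs if the target is one.

Every replacement is strict, since the new query contains $p$ and the old one does not. By Lemma 3(3), the loop runs at most $n^2(|\Sigma|n^2+1)$ times. Each iteration takes polynomial time by Theorem 6, and conciseness follows from Lemma 3(2).

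For ELIQs, we apply Lemma 9 below to the single member of $L$ before each equivalence query. This only generalizes it further, so the analysis is unchanged. ❑

**Lemma 9.** *Let $\mathcal O$ be a fixed $\mathcal{ELHI}$ ontology and $q_T$ an ELIQ. From a reduced CQ $q$ one can compute, in polynomial time with membership queries, a reduced CQ that contains $q$ together with an ELIQ equivalent to it.*

The proof uses the cycle doubling of [3, 6], adapted to role inclusions. Combining Theorem 8 with Proposition 5 gives a purely syntactic result.

**Corollary 10.** *Rooted CQs and their unions are polynomial time learnable under every fixed unqualified $\mathcal{ELHIF}^-$ ontology in normal form without role inclusions. For DL-Lite$^{\mathcal F-}_{horn}$ ontologies in normal form, the running time is also polynomial in $\|\mathcal O\|$.*

For the second statement, note that in *DL-Lite*$^{\mathcal F-}_{horn}$ a witness is determined by its role, so $\lambda(\mathcal O)\le2|\Sigma|$.

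## 5. Ontologies that Hide a Disjunction

We now turn to ontologies in which one role word leads into a binary tree, and this tree can be switched on in two ways.

**Definition 11.** *An $\mathcal{ELHI}$ ontology $\mathcal O$* hides a disjunction *if there are concept names $H,P_0,P_1,B_0,B_1$ and a non-empty role word $w$ over $\mathsf{sig}(\mathcal O)$ such that the following hold for $b\in\{0,1\}$.*

1. *Every anonymous element of every universal model satisfies $P_0$ or $P_1$, and $\mathcal O\models\exists R.P_b\sqsubseteq P_b$ for every role $R$ in $w$.*
2. *In the universal model $\mathcal T_b$ of $\{H(a),P_b(a)\}$, the root $a$ does not satisfy $P_{1-b}$.*
3. *Call the $w^i$-successors of $a$ in $\mathcal T_b$, for $i\ge0$,* hubs. *Every hub has a $w$-successor satisfying $B_0$ and one satisfying $B_1$. No hub satisfies both $B_0$ and $B_1$. A $w$-successor of a hub has no other $w$-predecessor.*

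**Example 12.** *Let $\mathcal O_{\mathcal{EL}}$ be the $\mathcal{EL}$ ontology that contains, for $b,c\in\{0,1\}$,*

$$P_b\sqsubseteq\exists r.N_{bc},\qquad N_{bc}\sqsubseteq P_b,\qquad N_{bc}\sqsubseteq B_c,\qquad\exists r.P_b\sqsubseteq P_b.$$

*It hides a disjunction, with $w=r$ and any further concept name $H$.*

We write **(BF)** for the assumption that Boolean formulas are not polynomially predictable with membership queries. Angluin and Kharitonov [17] derive (BF) from the intractability of any one of three problems: deciding quadratic residuosity, inverting RSA, and factoring Blum integers. By the standard simulation of equivalence queries [1], (BF) excludes polynomial time exact learning of formulas with polynomial time evaluable hypotheses, even if the learner is given a size bound.

**Theorem 13.** *Let $\mathcal O$ hide a disjunction. Over a fixed finite signature, the following hold.*

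1. *For every $m$ there is a family of ELIQs of size polynomial in $m$ on which every learner with unions of CQs as hypotheses can be forced to produce queries and output of total size at least $2^{m/2}$. Each counterexample used has size polynomial in $m$ or is a disjunct of the hypothesis. In particular, no such learner is both concise and polynomial time.*
2. *Assuming (BF), ELIQs are not polynomial time learnable under $\mathcal O$ with any class of hypotheses that can be evaluated in polynomial time. It suffices that they can be so evaluated on the ABoxes $\mathcal A_\alpha$ defined below.*

ELIQs can be evaluated in polynomial time under $\mathcal{EL}$ ontologies [18]. So under (BF), they are not polynomial time learnable under $\mathcal O_{\mathcal{EL}}$.

We construct the hard targets in three steps.

**Simulating a disjunction.** Let $G_b=H\sqcap P_b$. For $u\in\{0,1\}^m$ and $1\le i\le m$, put

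$$V_u=H\sqcap\exists w.(B_{u_1}\sqcap\exists w.(B_{u_2}\sqcap\dots\sqcap\exists w.B_{u_m})),\qquad E_i=\exists w^i.(B_0\sqcap\exists w^{m-i}.\exists(w^-)^{m-i}.B_1).$$

In this section, concepts are evaluated in universal models. An ABox *exposes* $u$ if one of its individuals satisfies $V_u$ but none of $G_0,G_1,E_1,\dots,E_m$.

**Lemma 14.** *Each $G_b$ implies every $V_u$, and it implies neither $P_{1-b}$ nor any $E_i$. An ABox with $\ell$ individuals exposes at most $\ell^2$ words.*

**Proof.** The first sentence follows from Conditions 2 and 3. In particular, the path $w^{m-i}(w^-)^{m-i}$ from a hub can only return to that hub.

Suppose that an individual $a$ satisfies $V_u$ and none of the listed concepts. Then it satisfies neither $P_0$ nor $P_1$. By Condition 1, the path that witnesses $V_u$ consists of individuals. Let $a'$ be its end. If the same pair $(a,a')$ served two words that differ at position $i$, then $a$ would satisfy $E_i$. ❑

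So wherever the $E_i$ are false, $V_u$ acts like "$G_0$ or $G_1$", for all but a few $u$.

**Encoding formulas.** Take fresh role names $s,o,o_0,o_1,f,f'$ and a fresh concept name $Z$. Let $\varphi$ be a formula in negation normal form over $x_1,\dots,x_k$, with binary disjunctions nested at most $d$ deep. Assume that $\varphi$ is true under the assignment $\mathbf 1=(1,\dots,1)$.

Let $L_{j,b}=\exists s^j.G_b$. We define a concept $C_\varphi$, which depends on $u$, by translating the literal "$x_j=b$" to $L_{j,b}$, the constant true to $\top$, conjunction to $\sqcap$, and disjunction by

$$C_{\psi_0\vee\psi_1}=\exists o.(V_u\sqcap\exists o_0.C_{\psi_0}\sqcap\exists o_1.C_{\psi_1}).$$

For a concept $X$, define

$$\begin{aligned}
\mathsf{All}_0&=\textstyle\bigsqcap_{j,b}L_{j,b}, &\mathsf{All}_{i+1}&=\mathsf{All}_0\sqcap\exists o.(G_0\sqcap\exists o_0.\mathsf{All}_i\sqcap\exists o_1.\mathsf{All}_i),\\
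\mathsf{Ex}_0(X)&=X, &\mathsf{Ex}_{i+1}(X)&=X\sqcap\textstyle\bigsqcap_b\exists o.(G_b\sqcap\exists o_b.\mathsf{Ex}_i(X)\sqcap\exists o_{1-b}.\mathsf{All}_i).
\end{aligned}$$

An assignment $\alpha\in\{0,1\}^k$ and the formula are represented by

$$S_\alpha=\mathsf{Ex}_d\big(\textstyle\bigsqcap_jL_{j,\alpha_j}\big)\qquad\text{and}\qquad\Phi_{\varphi,u}=\mathsf{Ex}_d\big(\textstyle\bigsqcap_j\exists s^j.V_u\big)\sqcap C_\varphi .$$

**Making other ABoxes uninformative.** For a bit string $\pi$, define $\langle\pi\rangle C$ by $\langle\varepsilon\rangle C=C$ and $\langle b\pi\rangle C=\exists o.(G_b\sqcap\exists o_b.\langle\pi\rangle C)$. The *triggers* $T_1,\dots,T_N$ are all concepts

$$\langle\pi\rangle\exists o.E_i,\qquad\langle\pi\rangle\exists s^j.E_i,\qquad\langle\pi\rangle L_{j,0}\sqcap\langle\pi'\rangle L_{j,1}$$

with $|\pi|,|\pi'|\le d$, $1\le i\le m$, and $1\le j\le k$. They describe the ways in which an ABox can deviate from the intended encoding. The next gadget makes the target true whenever a trigger fires. For $1\le j\le N$, let $Z_j=\exists s^j.Z$ and

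$$\begin{aligned}
D_j&=\exists f'^-.(Z_j\sqcap\exists f^-.\exists f.\exists f'.T_j),\\
\mathsf{Frame}&=\textstyle\bigsqcap_j\exists f.\big(Z_j\sqcap\exists f'.(S_{\mathbf 1}\sqcap\bigsqcap_{j'\ne j}D_{j'})\big),\\
Q(C)&=\mathsf{Frame}\sqcap\exists f.\exists f'.\big(C\sqcap\textstyle\bigsqcap_jD_j\big).
\end{aligned}$$

The targets are the ELIQs $q_{\varphi,u}=Q(\Phi_{\varphi,u})$. Let $\mathcal A_\alpha$ be $Q(S_\alpha)$, viewed as a tree-shaped ABox with its root as the candidate answer. Both have size polynomial in $k$, $m$, $2^d$, and $|\varphi|$. Finally, let $q_\varphi$ be the union of all $Q(S_\alpha)$ such that $\alpha$ satisfies $\varphi$. It does not depend on $u$.

**Lemma 15.**

1. *$q_\varphi\subseteq_{\mathcal O}q_{\varphi,u}$ for all $u$.*
2. *If $\mathcal A$ does not expose $u$, then $q_\varphi$ and $q_{\varphi,u}$ have the same answers on $\mathcal A$.*
3. *$\mathcal A_\alpha$ satisfies $Q(S_\beta)$ iff $\alpha=\beta$.*
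4. *Given an oracle for the values of $\varphi$, the query $q_\varphi$ can be evaluated on $\mathcal A$ in time polynomial in $\|\mathcal A\|$, $k$, $m$, and $2^d$.*

**Proof of Theorem 13.** For Point 1, take $k=m$, $d=0$, and $\varphi$ the constant true. The oracle answers membership queries according to $q_\varphi$. We treat the learner's output as a last equivalence query.

If a disjunct of a hypothesis is not contained in $q_\varphi$, then the oracle returns that disjunct as a negative counterexample. Otherwise every disjunct is contained in some $Q(S_\beta)$, and by Lemma 15(3) it is satisfied by at most one $\mathcal A_\alpha$. If there are fewer than $2^m$ disjuncts, the oracle returns an $\mathcal A_\alpha$ that satisfies none of them.

As long as the total size of the queries is below $2^{m/2}$, the membership queries and negative counterexamples expose fewer than $2^m$ words. For any other word $u$, all answers are correct for the target $q_{\varphi,u}$, by Lemma 15. So the learner has not yet succeeded. A concise learner receives only counterexamples of size polynomial in $m$, and for large $m$ it therefore exceeds every polynomial time bound.

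For Point 2, we turn a learner for ELIQs into a learner for formulas of size at most $m$ over $k\le m$ variables. After determining the value at $\mathbf 1$ separately, we may add the disjunct $x_1\wedge\dots\wedge x_k$. By Spira's theorem [19], the result is equivalent to a formula $\varphi$ as above of polynomial size with $d=O(\log m)$.

Run the ELIQ learner and answer its membership queries according to $q_\varphi$, using Lemma 15(4). For each hypothesis, including the output, submit to the formula oracle the function that maps $\alpha$ to the value of the hypothesis on $\mathcal A_\alpha$. If this function equals $\varphi$, stop. If the oracle returns $\alpha$, pass on $\mathcal A_\alpha$. By Lemma 15(3), this is a counterexample with respect to $q_\varphi$.

Let $t$ be the learner's time bound for the sizes of $q_{\varphi,u}$ and $\mathcal A_\alpha$. It is polynomial in $m$. The simulation does not depend on $u$, and the ABoxes that occur in its first $t+1$ steps expose only polynomially many words. For large $m$, these steps therefore form a correct run for some target $q_{\varphi,u}$. Hence the simulation succeeds within $t$ steps of the learner, contradicting (BF). ❑

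The proof of Point 1 does not exclude learners that are not concise. Such a learner can use long hypotheses to force long counterexamples, and these raise its time budget.

## 6. Undecidability of Learnability

Role inclusions allow one role word to follow differently shaped paths. We use this to make the choice between Theorems 8 and 13 depend on a halting problem.

**Theorem 16.** *The following properties of a given unqualified $\mathcal{ELHI}$ ontology $\mathcal O$ are undecidable:*

1. *that $\mathcal Q$ has a concise polynomial time learner under $\mathcal O$, where $\mathcal Q$ is any one of the classes of ELIQs, rooted CQs, and unions of rooted CQs;*
2. *assuming (BF), that ELIQs are polynomial time learnable under $\mathcal O$.*

We reduce from the halting problem for two-counter machines started with empty counters [20]. Each counter is represented by a position in a thin tree.

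**Lemma 17.** *From a two-counter machine $M$ one can compute finite descriptions of two infinite trees $\Gamma_0,\Gamma_1$ whose edges are labeled with sets of roles. Each has a root, called its* entry, *and one further distinguished node, its* goal. *They have the following properties.*

1. *The nodes have finitely many* kinds. *The kind of a node determines the label of the edge from its parent and the kinds of its children, which are distinct. Entries and goals are the only nodes of their kinds, and no kind occurs in both trees.*
2. *Every node has $O(\ell)$ nodes within distance $\ell$.*
3. *$M$ halts iff some role word leads from the entry to the goal in both trees.*

We assemble copies of these trees into a tree $\mathcal T$, using new role names $\mathsf{in}$ and $\mathsf{out}$. The root of $\mathcal T$ is a *junction*. Every junction has two $\mathsf{in}$-children, the entries of a copy of $\Gamma_0$ and of a copy of $\Gamma_1$. The goal of each copy of $\Gamma_c$ has an $\mathsf{out}$-child, which is again a junction and has a new kind $\mathsf j_c$.

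The ontology $\mathcal O_M$ uses a role name $g_\kappa$ and a concept name $N_\kappa$ for every kind $\kappa$. For $b,c\in\{0,1\}$, it contains:

- $\exists g_\kappa^-.\top\sqsubseteq N_\kappa$, and $g_\kappa\sqsubseteq R$ for every role $R$ that links a parent in $\mathcal T$ to a child of kind $\kappa$;
- $N_\kappa\sqcap P_b\sqsubseteq\exists g_{\kappa'}.\top$ whenever non-junction nodes of kind $\kappa$ have a child of kind $\kappa'$;
- $N_{\mathsf j_c}\sqsubseteq H$ and $N_{\mathsf j_c}\sqsubseteq B_c$, and $H\sqcap P_b\sqsubseteq\exists g_\kappa.\top$ for the two entry kinds $\kappa$;
- $\exists R.P_b\sqsubseteq P_b$ for every role $R$ that is one of the role names used or the inverse of one.

No role name $g_\kappa$ links a child to its parent, so no child of an anonymous element is omitted. Up to concept names and the roles $g_\kappa$, the universal model of $\{H(a),P_b(a)\}$ is therefore $\mathcal T$. In the same sense, the subtree at any anonymous element of any universal model is a subtree of $\mathcal T$.

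**Lemma 18.** *If $M$ halts, then $\mathcal O_M$ hides a disjunction. Otherwise $\mathcal O_M$ has at most linear ambiguity.*

**Proof.** Suppose that $M$ halts. Let $v$ be a word as in Lemma 17(3), and put $w=\mathsf{in}\cdot v\cdot\mathsf{out}$. The $w$-successors of a junction are exactly the next two junctions below it, and it is their only $w$-predecessor. Children are generated only at elements that satisfy some $P_b$, and they inherit $P_b$. All conditions of Definition 11 follow.

Suppose that $M$ does not halt. An individual has boundedly many children, and a path as in Definition 4 stays in the subtree of one of them. It thus suffices to show that every node of $\mathcal T$ has $O(|w|+1)$ many $w$-successors, for every word $w$. If $\kappa$ is an entry or junction kind, we may replace $g_\kappa$ in $w$ by $\mathsf{in}$ or $\mathsf{out}$, respectively, since this only adds paths. Every other $g_\kappa$ labels edges in only one of $\Gamma_0,\Gamma_1$. So there is still no word that leads from entry to goal in both.

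After reading a letter, a path is at a junction iff that letter is $\mathsf{out}$ or $\mathsf{in}^-$. Cut $w$ after each such letter. We claim that every segment ending in such a letter leads from a given node to at most one junction.

If the node is not a junction, or the segment starts with $\mathsf{out}^-$, then the path runs through one fixed copy, and the last letter determines the junction. If the node is a junction and the segment has the form $\mathsf{in}\cdot v\cdot\mathsf{in}^-$, then the path returns to its start. If it has the form $\mathsf{in}\cdot v\cdot\mathsf{out}$, then $v$ leads from entry to goal in at most one of the two copies. This proves the claim.

Thus the part of $w$ after the last cut is read from at most one node. It stays within at most two copies and has $O(|w|+1)$ endpoints by Lemma 17(2). ❑

**Lemma 19.** *For every fixed halting machine $M$, ELIQs can be evaluated under $\mathcal O_M$ on the ABoxes $\mathcal A_\alpha$ in polynomial time.*

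**Proof of Theorem 16.** If $M$ does not halt, then all three classes have concise polynomial time learners under $\mathcal O_M$, by Lemma 18 and Theorem 8. If $M$ halts, then none of them does, by Theorem 13(1). In that case Theorem 13(2) and Lemma 19 also show that, under (BF), ELIQs have no polynomial time learner at all. ❑

## 7. Conclusions and Future Work

Efficient learning under an ontology does not require finite generalizations that preserve all common consequences. For rooted queries, it is enough that each role word reaches few anonymous elements. For concise learners, the resulting syntactic class in Corollary 10 can be extended neither by qualified existential restrictions (Example 12) nor by role inclusions (Lemma 18). In $\mathcal{ELHI}$, no decidable condition describes exactly the ontologies that admit concise polynomial time learners.

Several questions remain open. We do not know whether Theorem 8 extends to CQs that are not rooted, or whether assumption (BF) can be removed from Theorem 16(2). Our reduction depends on role inclusions, so a decidable classification of $\mathcal{EL}$ or $\mathcal{ELI}$ ontologies is still conceivable. Finally, the refinement procedure uses little beyond products and finite models that are exact on a region, which suggests trying it on guarded existential rules.

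## A. Proofs for Sections 2 to 4

**Proof of Lemma 3.** (1) Since $q'$ is rooted, every anonymous element in the image of $h$ lies below an element of $V$. Since $q$ is saturated, $q|_V$ contains all atoms of $\mathcal U_q$ over $V$. By Lemma 2(2), the identity on $V$ extends to a homomorphism from these atoms and the trees below $V$ to $\mathcal U_{q|_V}$. Compose it with $h$.

(2) The first claim follows from (1) and the minimality of $q$, and it gives the bound $n$. Every variable of $q$ is thus the end of a path in $\mathcal U_q$ from an answer variable. Deleting the excursions into anonymous trees leaves a path in $q$.

(3) Take a homomorphism $h\colon q_{i+1}\to\mathcal U_{q_i}$, and let $V$ be as in (1). Then $q_i|_V\subseteq_{\mathcal O}q_{i+1}\subseteq_{\mathcal O}q_T$, so $V=\mathsf{var}(q_i)$. Hence $q_{i+1}$ has at least as many variables as $q_i$. If it has equally many, then $h$ is a bijective homomorphism from $q_{i+1}$ to $q_i$. It is not an isomorphism, so $q_{i+1}$ has fewer atoms. There are between $1$ and $n$ variables and at most $|\Sigma|n^2$ atoms. ❑

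**Proof of Proposition 5.** Apply the chase to a single element $a$ of type $\tau$. It creates an $R$-successor only where there is none, and it creates it without concept names and with the single role $R$. So every witness of $\tau$ has the form $(\{R\},\tau')$, where $\tau'$ consists of the concept names that $\tau(a)$ and $R(a,b)$ entail for $b$.

There is thus at most one witness of $\tau$ for each $R$. Moreover, every $R$-successor of an element of type $\tau$ satisfies $\tau'$, so the child is omitted if the parent is an $R$-successor. Hence an anonymous element has at most one $R$-successor, and an individual has at most one anonymous $R$-successor. ❑

**Proof of Lemma 7.** The size bound is immediate. So is the claim on edges, since elements of $F$ and exits are not identified with anything.

Identified elements have the same type, and every edge of the quotient is the image of an edge of $\mathcal U$. Hence all concept inclusions in normal form and all role inclusions remain satisfied.

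For role disjointness, note that edges between individuals are unaffected. Since depths modulo $3$ are preserved, no loop arises, and all tree edges between two given classes have their child in the same class. These children were created by the same witness. So the roles between the two classes are those of a single edge of $\mathcal U$.

Let $\mathsf{func}(S)\in\mathcal O$. By Lemma 2(3), the $S$-successor of a remote element, if it exists, is one of its children. Identified remote elements have children for the same witnesses, and corresponding children are identified. So every class has at most one $S$-successor. ❑

**Proof of Lemma 9.** In $\mathcal{ELHI}$, a role atom is entailed only if it follows from a single role atom by the role inclusions. Choose an inclusion-minimal set $\Theta$ of role atoms of $q$ from which all others follow. If $\Theta$ has no undirected cycle, where loops and parallel edges count as cycles, then $\Theta$ and the concept atoms of $q$ form an ELIQ equivalent to $q$.

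Otherwise choose an atom $\gamma_0$ on a cycle. Let $q^+$ have the variables $(x,i)$ for $x\in\mathsf{var}(q)$ and $i\in\{0,1\}$, each with the concept atoms of $x$. Its answer variable is the first copy of that of $q$. An atom $r(x,y)\in\Theta$ is lifted to the two atoms $r((x,i),(y,i))$ if it is not $\gamma_0$, and to the two atoms $r((x,i),(y,1-i))$ if it is. Close the result under the role inclusions. The projection $\mathsf{pr}\colon q^+\to q$ is a homomorphism, so $q\subseteq_{\mathcal O}q^+$ and $q^+$ is saturated.

Every role atom of $q$ lifts at both copies of each of its ends. As $q_T$ is a tree, a homomorphism $q_T\to\mathcal U_q$ can be lifted, from the root outwards, to $q^+$ with the anonymous tree of $x$ attached to both copies of each $x$. By Lemma 2(2), $q^+\subseteq_{\mathcal O}q_T$.

Suppose that $q^+\subseteq_{\mathcal O}q$. Take $h\colon q\to\mathcal U_{q^+}$ and let $V=\mathsf{var}(q^+)\cap\mathsf{img}(h)$. By Lemma 3(1),
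$$q|_{\mathsf{pr}(V)}\subseteq_{\mathcal O}q^+|_V\subseteq_{\mathcal O}q\subseteq_{\mathcal O}q_T,$$
so $\mathsf{pr}(V)=\mathsf{var}(q)$. Hence $h$ maps $q$ into $q^+$, and $\mathsf{pr}\circ h$ is an automorphism of $q$. After composing with its inverse, we have $h(x)=(x,\beta(x))$ for some function $\beta$.

For $\gamma\in\Theta$, the atom $h(\gamma)$ follows from a lift of some $\gamma'\in\Theta$. Then $\gamma$ follows from $\gamma'$, and $\gamma'=\gamma$ by minimality. So $\beta$ differs on the two ends of $\gamma$ iff $\gamma=\gamma_0$. This is impossible on a cycle through $\gamma_0$.

Thus $\mathsf{reduce}(q^+)$ strictly generalizes $q$. We repeat the construction with it. By Lemma 3(3), the process ends after polynomially many steps. ❑

## B. Proofs for Section 5

**Proof of Lemma 15.** Fix an ABox $\mathcal A$ and a candidate answer $a$. The fresh roles link only individuals. If $a$ satisfies $\mathsf{Frame}$, call an $ff'$-successor of $a$ a *slot* if it satisfies all $D_j$. Otherwise there are no slots. Thus $a$ satisfies $Q(C)$ iff some slot satisfies $C$. We first observe:

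($*$) If a slot $y$ satisfies a trigger $T_j$, then some slot satisfies $S_{\mathbf 1}$, and so $a$ satisfies $q_\varphi$.

Indeed, let $z_j,y_j$ witness the $j$-th conjunct of $\mathsf{Frame}$. Then $y_j$ satisfies $S_{\mathbf 1}$ and all $D_{j'}$ with $j'\ne j$. It also satisfies $D_j$, by the path through $z_j$ and $a$ to $y$.

(1) Recall that $G_b$ implies $V_u$. Let $\psi$ have disjunction depth at most $i$. By induction on $\psi$, $\mathsf{All}_i$ implies $C_\psi$. By a second induction, $\mathsf{Ex}_i(\bigsqcap_jL_{j,\alpha_j})$ implies $C_\psi$ whenever $\alpha$ satisfies $\psi$: for a disjunction whose disjunct $\psi_b$ is true, use the $o$-successor that satisfies $G_b$. Also, $L_{j,\alpha_j}$ implies $\exists s^j.V_u$. Hence $S_\alpha$ implies $\Phi_{\varphi,u}$ for every $\alpha$ that satisfies $\varphi$.

(2) One direction is (1). For the other, let $y$ be a slot that satisfies $\Phi_{\varphi,u}$. By ($*$), we may assume that $y$ satisfies no trigger. Call an individual *active at depth $i$*, for $i\le d$, if it is reached from $y$ along a pattern $\langle\pi\rangle$ with $|\pi|=i$.

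No $o$-successor or $s^j$-successor ($1\le j\le k$) of an active individual satisfies any $E_i$. Since $u$ is not exposed, each such successor that satisfies $V_u$ satisfies $G_0$ or $G_1$. In particular, there is an assignment $\alpha$ such that $y$ satisfies all $L_{j,\alpha_j}$. As no trigger of the third form holds, no active individual satisfies any $L_{j,1-\alpha_j}$.

The individuals that witness the nested occurrences of $\mathsf{Ex}_i$ in $\Phi_{\varphi,u}$ are active. They satisfy all $\exists s^j.V_u$, hence all $L_{j,\alpha_j}$. So $y$ satisfies $S_\alpha$.

It remains to show that $\alpha$ satisfies $\varphi$. We prove by induction on $\psi$ that if $\psi$ has disjunction depth at most $d-i$ and an individual active at depth $i$ satisfies $C_\psi$, then $\alpha$ satisfies $\psi$. Literals were just treated, and conjunctions are clear. For $\psi_0\vee\psi_1$, the witnessing $o$-successor satisfies $V_u$ and hence some $G_b$. Its $o_b$-successor that satisfies $C_{\psi_b}$ is active at depth $i+1$, so $\alpha$ satisfies $\psi_b$.

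(3) In $\mathcal A_\alpha$, the $ff'$-successors of the root are an individual $y_0$ that carries $S_\alpha$ and individuals $y_1,\dots,y_N$ that carry $S_{\mathbf 1}$. The individuals in these copies of $S_\alpha$ and $S_{\mathbf 1}$ have no edges with roles from $\mathsf{sig}(\mathcal O)$. Each of them is unlabeled or labeled with one $G_b$. By Lemma 14, they satisfy no $E_i$, and no $G_b$ beyond their label. The patterns $\langle\pi\rangle$ lead only to roots of subconcepts $\mathsf{Ex}_i$, and within one copy these all carry the same assignment. So none of $y_0,\dots,y_N$ satisfies a trigger.

For $j\ge1$, the only $f'$-predecessor of $y_j$ that satisfies $Z_j$ is its parent, whose only $f$-predecessor is the root. Therefore $y_j$ does not satisfy $D_j$, and $y_0$ is the only slot. It satisfies $S_\beta$ iff $\beta=\alpha$.

(4) First determine which individuals satisfy $G_0$, $G_1$, and each $E_i$. For the $G_b$, this is reasoning. Each $E_i$ is a path query, and for fixed $\mathcal O$ the model $\mathcal U_{\mathcal A}$ is the configuration graph of a pushdown system of size polynomial in $\|\mathcal A\|$. So $E_i$ can be evaluated in polynomial time by pushdown reachability [21].

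The concepts $\mathsf{Frame}$, $D_j$, $T_j$, and $S_\alpha$ are built from these labels, $Z$, and the fresh roles. They can now be evaluated on the individuals alone. If a slot satisfies a trigger, the answer is yes by ($*$). Otherwise each slot satisfies $S_\alpha$ for at most one $\alpha$, which can be read off from the $L_{j,b}$. Ask the oracle for $\varphi(\alpha)$ for these assignments. ❑

## C. Proofs for Section 6

**Proof of Lemma 17.** We may assume that $M$ has the following form. There is one final state, which has no outgoing transition. Every other state has a single increment, a single skip, or a pair consisting of a zero test and a decrement, where the decrement applies only to positive values. States record the parity of both counters and the number of steps modulo $4$. Step number $j=0,1,\dots$ acts on counter $j\bmod2$. The first two transitions are skips $t_0,t_1$. If $M$ halts, it does so with empty counters, through two further designated skips $t_0',t_1'$ on counters $0$ and $1$.

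Say that $t$ *precedes* $t'$ if the target state of $t$ is the source state of $t'$. Because of the step count, no two transitions precede each other.

*The trees.* The tree $\Gamma_i$ consists of a path $0,1,2,\dots$ and, for every number $x$ and every transition $t$ on counter $i$, a path of length two attached at $x$. We call it the *pendant of $t$ at $x$*, and we call its edge at the leaf its *outer edge*. The entry and the goal are the leaves of the pendants of $t_i$ and $t_i'$ at $0$. We root the tree at the entry. The kind of a node is obtained by replacing its number $x$ with "zero", "odd", or "positive even". The kind of an edge is that of its child.

Let $t$ act on counter $1-i$, and let $x$ have the parity that the source state of $t$ records for counter $i$. The subtree $C(t,x)$ of $\Gamma_i$ consists of:

- the pendants at $x$ of all transitions that precede $t$;
- if $t$ precedes a transition $t^+$ that applies to $x$ and yields $x^+$, the pendant of $t^+$ at $x^+$, together with the edge between $x$ and $x^+$ if $x^+\ne x$.

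For fixed $t$, these subtrees have pairwise disjoint sets of nodes, since all $x$ have the same parity.

A *move* consists of an edge of some $C(t,x)$ and the outer edge of the pendant of $t$ at some $y$ in $\Gamma_{1-i}$. Its *configuration* has the target state of $t$, the value $x$ in counter $i$, and the value $y$ in counter $1-i$. A pair of edges that qualifies in two ways counts as two moves.

Whether two edges form a move depends only on their kinds. For each such pair of kinds, introduce two role names. Both label the edges of the $\Gamma_0$-kind from parent to child. On the edges of the $\Gamma_1$-kind, one runs from parent to child and the other from child to parent. Points 1 and 2 are now clear.

Place a token on each entry. A role word can be read in both trees exactly when the two tokens can repeatedly cross the two edges of a move at the same time, in any directions. We show that they can reach the two goals together iff $M$ halts.

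*From a halting run to the goals.* Suppose that the last two transitions executed were $t^-$ and $t$, and that the tokens lie on the outer edges of their pendants at the current counter values. This holds initially, after $t_0$ and $t_1$. The token of $t^-$ can walk through $C(t,x)$ to the leaf of the pendant of the next transition, while the other token oscillates on its outer edge. This re-establishes the invariant.

In the end, both tokens lie on the outer edges at the goals. Their distances from the entries always have equal parity, and both goals have distance $4$. So either both tokens are at the goals, or one more move takes them there.

*From the goals to a halting run.* We follow Post's argument for symmetric rewriting [22]. A move *touches* a pair of nodes if each node is an end of the respective edge. We claim that if two moves touch the same pair, then their configurations are equal or one is the successor of the other.

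If the transitions of both moves act on the same counter, then the node on the outer edge determines $t$ and $y$. The other node determines $x$ by disjointness. So the configurations are equal.

Otherwise, one move uses $C(t,x)$ and the pendant of $t$ at $y$, while the other uses $C(t',y')$ and the pendant of $t'$ at $x'$. The pendant of $t'$ at $x'$ then belongs to $C(t,x)$, and the pendant of $t$ at $y$ belongs to $C(t',y')$. Exactly one of $t,t'$ precedes the other. If $t'$ precedes $t$, then $x'=x$ and $t$ takes $y'$ to $y$, so the first configuration is the successor of the second. The other case is symmetric. This proves the claim.

Since $M$ is deterministic, a configuration leads to the final state iff its successor does. The pair of entries is touched by a move whose configuration is that of $M$ after two steps. The pair of goals is touched by a move whose configuration has the final state. If the tokens can get from one pair to the other, then the claim shows that $M$ halts. ❑

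**Proof of Lemma 19.** In $\mathcal A_\alpha$, an individual that satisfies some $P_b$ has no ABox edges over $\mathsf{sig}(\mathcal O_M)$ and is the root of a copy of $\mathcal T_b$. The other individuals have no anonymous children.

Split the given ELIQ into maximal connected parts whose roles are from $\mathsf{sig}(\mathcal O_M)$. Each part is mapped either to individuals without anonymous children or into a single copy of $\mathcal T_b$. In the second case, the answer variable and all variables incident with fresh roles must go to the root. By the usual dynamic programming for tree queries, it suffices to decide whether a part $K$ maps to $\mathcal T_b$ with a given non-empty set of variables at the root.

Call an atom an *in-atom* if its role name is $\mathsf{in}$ or a subrole of it. The *level* of a node of $\mathcal T_b$ is the number of $\mathsf{in}$-edges above it. In-atoms raise the level by one and all other atoms preserve it. So $K$ determines the level of each of its variables. We reject if some level is negative.

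For $i\ge1$, a *block* of level $i$ is a connected component of the variables of level at least $i$. A block must be mapped into the subtree at a single entry of level $i$. Say that it *fits* $c\in\{0,1\}$ if this is possible for an entry of $\Gamma_c$, with all in-atoms that enter the block mapped to the edge above that entry. This does not depend on which such entry is chosen.

A block of level $i$ fits $c$ iff three conditions hold:

- each of its blocks of level $i+1$ fits $0$ or $1$;
- the roles of its entering in-atoms label the edge above an entry of $\Gamma_c$;
- its variables of level $i$ map to $\Gamma_c$ together with the junction below its goal, so that targets of in-atoms go to the entry and sources of in-atoms go to that junction.

In the last condition, the variables form a forest in which every component has a variable with a prescribed image. By Lemma 17(2), only $O(|K|)$ nodes are candidates, so the condition can be tested in polynomial time. We process the blocks by decreasing level. Finally, we check that all blocks of level $1$ fit and that the atoms on variables of level $0$ hold at the root. ❑
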